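\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathrm{dom}\,}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A damped proximal bundle method attaining the sharp\\ minimax constant over a wide interval of prox stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of $f+h$, where $f$ is convex with subgradients bounded by $M$, $h$ is $\mu$-convex, and the initial point lies within distance $R$ of a solution. Liang and Monteiro showed that their relaxed proximal bundle method is optimal for this class up to a constant factor and, when $\mu>0$, a logarithmic one. Both factors are removed here. We give an explicit function $\cN$ of $(M,\mu,R,\eps)$ and prove that the least number of oracle calls with which a deterministic method can guarantee accuracy $\eps$ lies between $\cN-18\sqrt{\cN}$ and $\cN$. This function equals $M^2R^2/\eps^2$ when $\mu=0$ and is asymptotic to $(\pi^2/8)M^2/(\mu\eps)$ when $\mu R^2/\eps\to\infty$; the classical lower and upper constants in the latter regime are $1/2$ and $2$. We also show that a proximal bundle method which moves its prox-center only part of the way towards each new iterate needs $(1+o(1))\cN$ iterations, for all constant prox stepsizes in a wide interval.
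\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this paper is to identify the leading constant in the complexity of convex nonsmooth composite optimization, and to attain it with a proximal bundle method whose constant prox stepsize can be chosen with considerable freedom. The problem is
\begin{equation}\label{eq:prob}
\phi^*:=\min\{\phi(x):=f(x)+h(x):x\in\R^n\}.
\end{equation}
Here $f$ is convex and is accessed through an oracle whose subgradients have norm at most $M$, and $h$ is a known $\mu$-convex function, $\mu\ge0$. The distance $d_0$ from the initial point $x_0$ to the solution set is at most $R$. An iteration of a proximal bundle method computes
\begin{equation}\label{eq:sub}
x_j:=\argmin_{u\in\R^n}\Big\{f_j(u)+h(u)+\frac1{2\lam}\|u-c_j\|^2\Big\},
\end{equation}
where $f_j$ is a cutting-plane model of $f$, $c_j$ is the prox-center and $\lam>0$ is the prox stepsize.

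Our starting point is the relaxed proximal bundle (RPB) method of Liang and Monteiro. Their main result \cite[Theorem 3.1]{LM21} says that RPB reaches accuracy $\eps$ within
\begin{equation}\label{eq:LM}
\Big(\frac{2\cdot16^{4/3}M\min\{\lam(M+M_h),\,\tilde\lam M+d_0\}}{\eps}+1\Big)
\Big(\min\Big\{\frac{d_0^2}{\lam\eps},\,\frac{1}{\tilde\lam\mu}\log\Big(1+\frac{\mu d_0^2}{\eps}\Big)\Big\}+1\Big)
\end{equation}
iterations, where $\tilde\lam=\lam/(1+\lam\mu)$ and $M_h\in[0,\infty]$ is a Lipschitz constant of $h$. They also prove the lower bound $\min\{M^2R^2/(128\eps^2),M^2/(8\mu\eps)\}$. For many values of $\lam$, the two bounds differ by a constant factor if $\mu=0$ and by a logarithmic factor if $\mu>0$.

\medskip
{\bf Contributions.} Define
\begin{equation}\label{eq:N}
T(b):=\int_b^\infty\frac{ds}{\mu+s^2},\qquad
\cN(\eps):=\min_{0<b<\sqrt{2\eps}/R}\ \frac{M^2\,T(b)^2}{2\eps-b^2R^2}.
\end{equation}
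Then
\[
\cN(\eps)=\frac{M^2R^2}{\eps^2}\quad\text{if }\mu=0,\qquad\qquad
\cN(\eps)\sim\frac{\pi^2}{8}\,\frac{M^2}{\mu\eps}\quad\text{as }\frac{\mu R^2}{\eps}\to\infty .
\]
We prove three results.
\begin{itemize}
\item[1)] A damped proximal bundle (DPB) method, which solves the same subproblems \eqref{eq:sub} as RPB, reaches accuracy $\eps$ in $(1+o(1))\cN(\eps)$ iterations whenever
\[
\frac{\eps}{M^2}\log\Big(e+\frac{\mu R^2}{\eps}\Big)\ \ll\ \lam\ \ll\ \min\Big\{\frac{R^2}{\eps},\frac1\mu\Big\}.
\]
The $o(1)$ term is explicit, and $h$ need not be Lipschitz (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item[2)] A composite subgradient method with trigonometric stepsizes needs fewer than $\cN(\eps)$ oracle calls for all values of the parameters (Theorem~\ref{thm:tcs}).
\item[3)] Every deterministic method needs at least $\cN(\eps)-18\sqrt{\cN(\eps)}$ oracle calls in the worst case, even when $h=\mu\|\cdot\|^2/2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}).
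\end{itemize}
Unlike RPB, the DPB method takes $(M,\mu,R)$ as input. Subsection~\ref{subsec:compare} discusses this and the other differences between the two results.

\medskip
{\bf Related works.} Complexity bounds for the classical proximal bundle method are given in \cite{Kiwiel,DG}. The analysis of RPB was extended to other bundle models and function classes in \cite{LM24,GLM,LiaoZheng}. The order $\cO(M^2/(\mu\eps))$, with no logarithm, is obtained under quadratic growth in \cite{DG} with a tuned stepsize, and by the adaptive bundle methods of \cite{JTZ,LinZhang}. These papers establish optimality only up to constant or logarithmic factors. Placing the new prox-center between the old one and the new iterate is an idea of Astorino, Frangioni, Fuduli and Gorgone \cite{AFFG}, whose complexity bound is of order $\eps^{-3}$.

When $\mu=0$ and $h=0$, the minimax constant is known. Drori and Teboulle \cite{DT} proved the exact lower bound and attained it with a variant of Kelley's method, whose subproblem differs from \eqref{eq:sub}. Zamani and Glineur \cite{ZG} attained it with the last iterate of a subgradient method with linearly decreasing stepsizes. Their proof compares the iterates with a reference point that drifts from a solution towards the iterates, and both of our upper bounds use this device. Liu and Zhou \cite{LiuZhou} applied it to composite and strongly convex problems and obtained the optimal orders.

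When $\mu>0$, the best constants that we are aware of are those of the lower bound $M^2/(2\mu\eps)$ (see \cite[Theorem 3.2.5]{Nesterov}) and of the upper bound $2M^2/(\mu\eps)$ for the averaged subgradient method \cite{LSB}. In both, $M$ bounds the subgradients of the whole objective. To our knowledge, neither the constant $\pi^2/8$ nor formula \eqref{eq:N} has appeared before. We found the stepsizes and the hard instance as a primal-dual pair in the spirit of the performance estimation approach of \cite{DT,DTay}, but the proofs below do not rely on that approach.

\medskip
{\bf Organization of the paper.} Section~\ref{sec:cs} lists the assumptions and treats the subgradient method. Section~\ref{sec:dpb} describes DPB and states its complexity. Section~\ref{sec:one} analyzes one DPB iteration, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:opt} states the lower bound and draws the optimality conclusions. Section~\ref{sec:concl} lists open questions. Appendices~\ref{app:tcs} and~\ref{app:lower} prove Theorems~\ref{thm:tcs} and~\ref{thm:lower}.

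\subsection{Basic definitions and notation}

Norms are Euclidean, logarithms are natural, and $1/0:=+\infty$. A proper function $\psi$ is $\mu$-convex if $\psi-\mu\|\cdot\|^2/2$ is convex. For $x,u\in\R^n$ and $\rho\in[0,1]$ we have
\begin{equation}\label{eq:id}
\|(1-\rho)u+\rho x\|^2=(1-\rho)\|u\|^2+\rho\|x\|^2-\rho(1-\rho)\|u-x\|^2 .
\end{equation}
Hence a $\mu$-convex function satisfies
\begin{align}
\psi((1-\rho)u+\rho x)&\le(1-\rho)\psi(u)+\rho\psi(x)-\frac\mu2\rho(1-\rho)\|u-x\|^2,\label{eq:sc1}\\
\psi(u)&\ge\psi(x)+\inner{g}{u-x}+\frac\mu2\|u-x\|^2\qquad\forall g\in\partial\psi(x).\label{eq:sc2}
\end{align}
A point $x$ with $\phi(x)-\phi^*\le\eps$ is an $\eps$-solution of \eqref{eq:prob}.

\section{Assumptions and a composite subgradient method}\label{sec:cs}

Subsection~\ref{subsec:ass} fixes the setting and collects some properties of $\cN$. Subsection~\ref{subsec:tcs} presents a subgradient method that serves as the benchmark for DPB.

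\subsection{Assumptions}\label{subsec:ass}

Throughout, $M>0$, $R>0$ and $\mu\ge0$ are given, and the following conditions hold:
\begin{itemize}
\item[(A1)] $f$ and $h$ are proper, closed and convex, $\dom h\subset\dom f$, and $h$ is $\mu$-convex;
\item[(A2)] an oracle call at $x\in\dom h$ returns $f(x)$ and a vector $f'(x)\in\partial f(x)$ with $\|f'(x)\|\le M$;
\item[(A3)] $x_0\in\dom h$, and \eqref{eq:prob} has a solution $x^*$ with $\|x_0-x^*\|\le R$.
\end{itemize}
These conditions describe the instance class $\cI_\mu(M,R)$ of \cite{LM21}. By (A2), $f$ is $M$-Lipschitz on $\dom h$.

The function $T$ in \eqref{eq:N} equals $1/b$ if $\mu=0$. If $\mu>0$, it equals $\arctan(\sqrt\mu/b)/\sqrt\mu$, and $T(0)=\pi/(2\sqrt\mu)$. The counterpart of $\cN$ for a fixed budget $N>0$ is
\begin{equation}\label{eq:E}
E(N):=\min_{b>0}\Big\{\frac{b^2R^2}{2}+\frac{M^2T(b)^2}{2N}\Big\}.
\end{equation}

\begin{lemma}\label{lem:N}
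For all $\eps,N>0$:
\begin{itemize}
\item[a)] the minima in \eqref{eq:N} and \eqref{eq:E} are attained, and $E(N)\le\eps$ if and only if $N\ge\cN(\eps)$;
\item[b)] $E(N)\le\min\{MR/\sqrt N,\ \pi^2M^2/(8\mu N)\}$ and
\[
\frac{M^2}{(\eps/R+\sqrt{2\mu\eps})^2}\le\cN(\eps)\le\min\Big\{\frac{M^2R^2}{\eps^2},\frac{\pi^2M^2}{8\mu\eps}\Big\};
\]
\item[c)] if $\mu>0$, then $\cN(\eps)\ge\dfrac{M^2}{2\mu\eps}\arctan^2\sqrt{\dfrac{\mu R^2}{2\eps}}$;
\item[d)] $\cN(\eps/s)\le s^2\cN(\eps)$ for every $s\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Both objectives tend to $+\infty$ at the right end of their intervals. As $b\downarrow0$, they tend to $+\infty$ if $\mu=0$, while their derivatives have negative limits if $\mu>0$. So the minima are attained, and the equivalence follows by rearranging terms.

b) The bounds on $E(N)$ follow from $T(b)\le1/b$ and from letting $b\downarrow0$. By a), they give the upper bounds on $\cN(\eps)$. For the lower bound, use $T(b)\ge\int_b^\infty(s+\sqrt\mu)^{-2}ds=1/(b+\sqrt\mu)$ and $b\sqrt{2\eps-b^2R^2}\le\eps/R$.

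c) In \eqref{eq:N} we have $T(b)\ge T(\sqrt{2\eps}/R)$, and the denominator is at most $2\eps$.

d) A change of variables gives $T(b/\sqrt s)=\sqrt s\int_b^\infty(s\mu+t^2)^{-1}dt\le\sqrt s\,T(b)$. If $b$ is optimal for $\cN(\eps)$, it now suffices to use $b/\sqrt s$ in the definition of $\cN(\eps/s)$.
\end{proof}

Parts b) and c) justify the two expressions for $\cN$ quoted in the introduction.

\subsection{A subgradient method with trigonometric stepsizes}\label{subsec:tcs}

Fix an integer $N\ge1$ and a scalar $b>0$; if $\mu>0$, the value $b=0$ is also allowed. For $j=0,\dots,N$, let
\[
\tau_j:=\Big(1-\frac jN\Big)T(b),\qquad S_j:=\frac{\sin(\sqrt\mu\,\tau_j)}{\sqrt\mu},\qquad C_j:=\cos(\sqrt\mu\,\tau_j),
\]
with $S_j:=\tau_j$ if $\mu=0$. For $j=1,\dots,N$, let
\[
\alpha_j:=\frac{(S_{j-1}-S_j)S_{j-1}}{C_{j-1}^2},\qquad \beta_j:=\frac{(S_{j-1}-S_j)S_j}{C_j^2}.
\]
Starting from $y_0=x_0$, the method computes
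\begin{equation}\label{eq:tcs}
x_j=\argmin_{u}\Big\{h(u)+\frac{1}{2\alpha_j}\|u-y_{j-1}\|^2\Big\},\qquad y_j=x_j-\beta_jf'(x_j).
\end{equation}
If $b=0$, then $\alpha_1=\infty$ and $x_1$ is the minimizer of $h$. Computing $x_N$ takes $N-1$ oracle calls. The next result is proved in Appendix~\ref{app:tcs}.

\begin{theorem}\label{thm:tcs}
The last iterate of \eqref{eq:tcs} satisfies
\[
\phi(x_N)-\phi^*\le\frac{b^2R^2}{2}+\frac{M^2T(b)^2}{2N}.
\]
In particular, $\phi(x_N)-\phi^*\le E(N)$ when $b$ is a minimizer in \eqref{eq:E}.
\end{theorem}

Three comments are in order. First, if $\mu>0$ and $b=0$, the method uses neither $M$ nor $R$, and its error is at most $\pi^2M^2/(8\mu N)$. Its stepsizes are then roughly $\frac{\pi}{2\mu N}\cot\frac{\pi j}{2N}$, so they behave like $1/(\mu j)$ at first and decrease linearly at the end. Second, if $\mu=0$, they are the stepsizes of \cite{ZG}. Third, the proof uses the $\mu$-convexity of $\phi$ rather than that of $h$. It therefore also covers a $\mu$-convex $f$ with an indicator function $h$, which is the deterministic setting of \cite{LSB}, and lowers the constant there from $2$ to $\pi^2/8\approx1.234$.

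\section{The DPB method and main results}\label{sec:dpb}

The three subsections below describe DPB, state its complexity, and compare the result with \eqref{eq:LM}.

\subsection{The DPB method}\label{subsec:method}

Let $\ell_j:=f(x_j)+\inner{f'(x_j)}{\cdot-x_j}$. A \emph{cut} is a convex combination of the functions $\ell_i$ computed so far, and a \emph{model} is the maximum of finitely many cuts. Every cut is $M$-Lipschitz and lies below $f$. By the optimality condition of \eqref{eq:sub}, some convex combination $a_j$ of the cuts of $f_j$ that are active at $x_j$ satisfies
\begin{equation}\label{eq:agg}
a_j(x_j)=f_j(x_j),\qquad x_j=\argmin_u\Big\{a_j(u)+h(u)+\frac1{2\lam}\|u-c_j\|^2\Big\}.
\end{equation}

\noindent\rule{\columnwidth}{1pt}

DPB

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Take $x_0\in\dom h$, $\lam>0$ and damping factors $w_j\in[0,1]$. Put $c_1=x_0$, $f_1=\ell_0$ and $j=1$.
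\item[1.] Solve \eqref{eq:sub} for $x_j$, and let $m_j$ be the optimal value.
\item[2.] Call the oracle at $x_j$, pick any model $f_{j+1}\ge\max\{a_j,\ell_j\}$, and put
\begin{equation}\label{eq:center}
c_{j+1}=(1-w_j)c_j+w_jx_j .
\end{equation}
\item[3.] Increase $j$ by one and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

The values $w_j=1$ and $w_j=0$ give the usual serious and null iterations. The condition on $f_{j+1}$ holds if one keeps the active cuts and adds $\ell_j$, as RPB does in its null iterations; in that case $a_j$ need not be computed. It also holds for the two-cut model $\max\{a_j,\ell_j\}$.

It remains to choose the damping factors and the output. Given $\eps>0$ and $\gamma\in(0,1/100]$, let $b_*$ be a minimizer in \eqref{eq:N} and put
\begin{equation}\label{eq:nu}
\nu:=\frac{T(b_*)}{\cN(\eps)},\qquad b_0:=\max\Big\{b_*,\frac{\nu}{\gamma\lam}\Big\},\qquad\mu':=(1-\gamma)\mu .
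\end{equation}
We write DPB$(x_0,\lam,\eps,\gamma)$ for the method with the following three phases.
\begin{itemize}
\item[(P1)] \emph{Serious phase.} Use $w_j=1$ in the first $K$ iterations. Here $K:=0$ if $\mu R^2\le5\lam M^2$, and otherwise $K:=\lceil\log(\mu R^2/(\lam M^2))/\log(1+\lam\mu)\rceil$.
\item[(P2)] \emph{Null phase.} Use $w_j=0$ in the next $J:=\lfloor\lam M^2/\eps\rfloor$ iterations. Put $j_0:=K+J$.
\item[(P3)] \emph{Damped phase.} For $k=1,2,\dots$, let
\begin{equation}\label{eq:sched}
\rho_k:=\nu b_{k-1},\qquad b_k:=\frac{b_{k-1}+\nu\mu'}{1-\rho_k},\qquad w_{j_0+k}:=\frac{\nu}{\lam b_k}.
\end{equation}
Let $\bar k$ be the first $k$ with $\lam b_k^2\ge\gamma$. Stop once $x_{j_0+\bar k}$ has been computed, and return
\begin{equation}\label{eq:out}
\bar x:=\frac1\Omega\sum_{k=1}^{\bar k}\omega_kx_{j_0+k},\qquad\text{where}\quad
\omega_k:=\rho_k\prod_{i=k+1}^{\bar k}(1-\rho_i),\quad\Omega:=\sum_{k=1}^{\bar k}\omega_k .
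\end{equation}
\end{itemize}
The first two phases take a negligible share of the iterations. The recursion for $b_k$ is a rescaled form of the addition formula for the tangent, so the products $\lam w_j$ in the third phase resemble the stepsizes of Subsection~\ref{subsec:tcs}.

\subsection{A sharp iteration-complexity bound for DPB}

The main result is stated next and proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\eps>0$ and $\gamma\in(0,1/100]$, and suppose that
\begin{equation}\label{eq:range}
\frac{\eps}{\gamma^3M^2}\log\Big(e+\frac{\mu R^2}{\eps}\Big)\ \le\ \lam\ \le\ \gamma^3\min\Big\{\frac{R^2}{\eps},\frac1\mu\Big\}.
\end{equation}
Then DPB$(x_0,\lam,\eps,\gamma)$ is well defined and, however the models are picked in step 2:
\begin{itemize}
\item[a)] it performs at most $(1+2\gamma)\,\cN(\eps)$ iterations;
\item[b)] its output satisfies $\phi(\bar x)-\phi^*\le(1+100\gamma)\,\eps$.
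\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same hypotheses, DPB$(x_0,\lam,\eps/(1+100\gamma),\gamma)$ returns an $\eps$-solution after at most $(1+310\gamma)\,\cN(\eps)$ iterations. This number is at most
\[
(1+310\gamma)\min\Big\{\frac{M^2R^2}{\eps^2},\ \frac{\pi^2M^2}{8\mu\eps}\Big\}.
\]
\end{corollary}

\begin{proof}
The left end of \eqref{eq:range} is increasing in $\eps$ and the right end is nonincreasing. Hence \eqref{eq:range} also holds with $\eps/(1+100\gamma)$ in place of $\eps$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:N}(d), an $\eps$-solution is returned within $(1+2\gamma)(1+100\gamma)^2\cN(\eps)\le(1+310\gamma)\cN(\eps)$ iterations. The last claim is Lemma~\ref{lem:N}(b).
\end{proof}

As $\lam$ moves away from both ends of the interval in the introduction, $\gamma$ can be sent to zero. This gives the bound $(1+o(1))\cN(\eps)$.

\subsection{Comparison with the bound for RPB}\label{subsec:compare}

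Take $d_0=R$. If $\mu=0$, then \eqref{eq:LM} exceeds $80M^2R^2/\eps^2$ for every $\lam$. It is shown in \cite[Corollary 3.3]{LM21} to have the optimal order for $\lam$ between constant multiples of $\eps/M^2$ and $R^2/\eps$, provided that $M_h=\cO(M)$. Away from the ends of this interval, Corollary~\ref{cor:main} gives the constant $1+o(1)$, with no condition on $M_h$.

If $\mu R^2/\eps$ is large and $\lam\mu\le1$, then \eqref{eq:LM} exceeds $80\,(M^2/(\mu\eps))\log(1+\mu R^2/\eps)$. Corollary~\ref{cor:main} replaces the factor $80\log(1+\mu R^2/\eps)$ by $\pi^2/8+o(1)$. It also dispenses with the requirements $\lam\ge R/M$ and $\mu=\cO(M/R)$ of \cite[Corollary 3.2]{LM21}.

The improvement has three limitations. First, the damping factors depend on $(M,\mu,R)$, whereas RPB needs only $\lam$ and $\eps$. Second, \eqref{eq:LM} is valid for all $\lam>0$, whereas Theorem~\ref{thm:main} says nothing outside \eqref{eq:range}, and in particular nothing for $\lam\ge1/\mu$. Third, we have not optimized the dependence on $\gamma$, and \eqref{eq:range} is nonempty only when $\cN(\eps)$ is very large. Theorems~\ref{thm:tcs} and~\ref{thm:lower} hold for every $N$.

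\section{Analysis of one iteration}\label{sec:one}

The two results of this section hold for arbitrary $\lam>0$ and $w_j\in[0,1]$. Put $\theta:=1+\lam\mu$ and
\begin{equation}\label{eq:Psi}
\Psi_j(u):=\phi(u)+\frac1{2\lam}\|u-c_j\|^2-m_j,\qquad t_j:=\Psi_j(x_j)=f(x_j)-a_j(x_j).
\end{equation}
The function $2\lam\Psi_j$ will play the part that $\|\cdot-x_j\|^2$ plays for a subgradient method.

\begin{lemma}\label{lem:Psi}
The function $\Psi_j$ is $(\theta/\lam)$-convex, and $\Psi_j(u)\ge\theta\|u-x_j\|^2/(2\lam)$ for every $u$. Moreover, $t_j\ge\max\{0,\phi^*-m_j\}$.
\end{lemma}

\begin{proof}
The first claim follows from (A1). The objective in \eqref{eq:agg} is also $(\theta/\lam)$-convex, and its minimum value is $m_j$. So \eqref{eq:sc2} gives
\begin{equation}\label{eq:growth}
a_j(u)+h(u)+\frac1{2\lam}\|u-c_j\|^2\ge m_j+\frac{\theta}{2\lam}\|u-x_j\|^2\qquad\forall u .
\end{equation}
The other claims follow from $f\ge a_j$ and $\phi(x_j)\ge\phi^*$.
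\end{proof}

\begin{proposition}\label{prop:key}
Let $j\ge1$, $w=w_j$, $\rho\in[0,1-w]$ and $u\in\dom h$. Then
\begin{align}
\Psi_{j+1}(u)\le{}&(1-w)\Psi_j(u)-\rho t_j+w\Big[\phi(u)-f(x_j)-h(x_{j+1})+\frac{\|u-x_j\|^2}{2\lam}\Big]\notag\\
&+\frac{\lam(w+2\rho)^2M^2}{2}.\label{eq:key}
\end{align}
\end{proposition}

\begin{proof}
Let $\sigma:=w(1-w)\|x_j-c_j\|^2/(2\lam)$. By \eqref{eq:center} and \eqref{eq:id}, every $v\in\R^n$ satisfies
\begin{equation}\label{eq:split}
\frac{\|v-c_{j+1}\|^2}{2\lam}+\sigma=(1-w)\frac{\|v-c_j\|^2}{2\lam}+w\frac{\|v-x_j\|^2}{2\lam}.
\end{equation}
Since $w+\rho\in[0,1]$, step 2 gives $f_{j+1}\ge(1-w)a_j+w\ell_j+\rho(\ell_j-a_j)$. With $\Delta:=\|x_{j+1}-x_j\|$, we also have $\ell_j(x_{j+1})\ge f(x_j)-M\Delta$ and $(\ell_j-a_j)(x_{j+1})\ge t_j-2M\Delta$. Using these facts, \eqref{eq:split} with $v=x_{j+1}$, and \eqref{eq:growth}, we obtain
\begin{align*}
m_{j+1}+\sigma
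&\ge(1-w)\Big[(a_j+h)(x_{j+1})+\frac{\|x_{j+1}-c_j\|^2}{2\lam}\Big]\\
&\qquad+w\Big[(\ell_j+h)(x_{j+1})+\frac{\Delta^2}{2\lam}\Big]+\rho(\ell_j-a_j)(x_{j+1})\\
&\ge(1-w)m_j+w[f(x_j)+h(x_{j+1})]+\rho t_j+\frac{\Delta^2}{2\lam}-(w+2\rho)M\Delta .
\end{align*}
The sum of the last two terms is at least $-\lam(w+2\rho)^2M^2/2$. On the other hand, \eqref{eq:split} with $v=u$ gives
\[
\Psi_{j+1}(u)+m_{j+1}+\sigma=(1-w)[\Psi_j(u)+m_j]+w\Big[\phi(u)+\frac{\|u-x_j\|^2}{2\lam}\Big].
\]
Subtracting the lower bound on $m_{j+1}+\sigma$ yields \eqref{eq:key}.
\end{proof}

With $\rho=0$, inequality \eqref{eq:key} has the form of the basic estimate for a subgradient step of length $\lam w$, with the same constant in its last term. The additional term $-\rho t_j$ will pay for moving the reference point $u$ towards $x_j$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force in this section. Adding a constant to $h$, we assume that $\phi^*=0$. We abbreviate
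\[
\cN:=\cN(\eps),\qquad\Lambda:=\min\{R^2/\eps,\,1/\mu\},\qquad A:=b_*^2R^2/2<\eps .
\]
Condition \eqref{eq:range}, Lemma~\ref{lem:N}(b) together with $(1+\sqrt2)^2\le6$, and the definitions of $b_*$ and $\nu$ give
\begin{equation}\label{eq:facts}
\lam\mu\le\gamma^3,\qquad\frac{\eps}{\lam M^2}\le\gamma^3,\qquad\cN\ge\frac{M^2\Lambda}{6\eps}\ge\frac{1}{6\gamma^6},\qquad\frac{\cN\nu^2M^2}{2}=\eps-A .
\end{equation}
The first lemma concerns only the parameters of the method.

\begin{lemma}\label{lem:par}
The following hold:
\begin{itemize}
\item[a)] $\nu\le\gamma\lam b_0$ and $\lam b_0^2\le2\gamma^3$;
\item[b)] $0<\rho_k\le\gamma^2$, $b_k>b_{k-1}$ and $0<w_{j_0+k}\le\gamma$ for $1\le k\le\bar k$;
\item[c)] $\bar k\le\cN/(1-\gamma)$ and $j_0\le19\gamma^3\cN$;
\item[d)] $1-13\gamma\le\Omega\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The first inequality follows from \eqref{eq:nu}. For the second, we have $\lam b_*^2\le2\lam\eps/R^2\le2\gamma^3$ and, by \eqref{eq:facts},
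\[
\lam\Big(\frac{\nu}{\gamma\lam}\Big)^2\le\frac{2\eps}{\gamma^2\lam M^2\cN}\le12\gamma^7\le2\gamma^3 .
\]

b) We use induction on $k$. By a) and the definition of $\bar k$, we have $\lam b_{k-1}^2<\gamma$. Since $b_{k-1}\ge b_0$, it follows that $\rho_k\le\gamma\lam b_{k-1}^2\le\gamma^2$. Then \eqref{eq:sched} gives $b_k>b_{k-1}$ and $w_{j_0+k}\le\nu/(\lam b_0)\le\gamma$.

c) Let $1\le k\le\bar k$. As $\nu\mu\le\gamma\lam\mu b_0\le\gamma^4b_k$, we have $b_{k-1}=(1-\rho_k)b_k-\nu\mu'\ge(1-\gamma)b_k$. Hence
\[
T(b_{k-1})-T(b_k)\ge\frac{b_k-b_{k-1}}{\mu+b_k^2}=\nu\,\frac{\mu'+b_{k-1}b_k}{\mu+b_k^2}\ge(1-\gamma)\nu .
\]
Summing over $k$ shows that $\bar k$ is finite and that
\begin{equation}\label{eq:kbar}
(1-\gamma)\nu\bar k\le T(b_0)\le T(b_*)=\nu\cN .
\end{equation}
Next, $J\le\gamma^3M^2\Lambda/\eps\le6\gamma^3\cN$. If $K\ge1$, then $\mu R^2>\lam M^2\ge\eps$, and so $\Lambda=1/\mu$. Using $\log(1+\lam\mu)\ge\lam\mu/2$ and \eqref{eq:range}, we get
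\[
K\le1+\frac{2}{\lam\mu}\log\frac{\mu R^2}{\eps}\le1+\frac{2\gamma^3M^2\Lambda}{\eps}\le13\gamma^3\cN .
\]

d) By \eqref{eq:out}, $1-\Omega=\prod_{k=1}^{\bar k}(1-\rho_k)\ge0$. By \eqref{eq:sched},
\[
(1-\rho_k)(b_k+\sqrt\mu)\le b_{k-1}+\nu\mu+\sqrt\mu\le(1+\nu\sqrt\mu)(b_{k-1}+\sqrt\mu).
\]
Also, \eqref{eq:kbar} and $\sqrt\mu\,T(b_0)\le\pi/2$ give $\bar k\nu\sqrt\mu\le\pi/1.98<\log5$. Multiplying over $k$ and using $\lam b_{\bar k}^2\ge\gamma$, we conclude that
\[
1-\Omega\le5\,\frac{b_0+\sqrt\mu}{b_{\bar k}}\le5\,\frac{(\sqrt2+1)\sqrt{\gamma^3/\lam}}{\sqrt{\gamma/\lam}}\le13\gamma.\qedhere
\]
\end{proof}

The second lemma describes the state of the method when the damped phase begins.

\begin{lemma}\label{lem:start}
Let $R_1:=\|c_{j_0+1}-x^*\|$. Then $R_1\le R$, $R_1^2\le5\lam M^2\Lambda$ and $m_{j_0+1}\ge-8\eps$.
\end{lemma}

\begin{proof}
Note that $c_{j_0+1}=x_K$. For $1\le j\le K+1$ we have $c_j=x_{j-1}$ and $f_j\ge\ell_{j-1}$, so
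\begin{equation}\label{eq:mj}
m_j\ge\phi(x_j)-2M\|x_j-x_{j-1}\|+\frac{\|x_j-x_{j-1}\|^2}{2\lam}\ge-2\lam M^2 .
\end{equation}
If $K=0$, then $R_1\le R$, and $R^2\le5\lam M^2\Lambda$ because $\mu R^2\le5\lam M^2$ and $\eps\le\lam M^2$. If $K\ge1$, then Lemma~\ref{lem:Psi} and \eqref{eq:mj} give $\theta\|x_j-x^*\|^2\le\|x_{j-1}-x^*\|^2+4\lam^2M^2$ for $j\le K$. Therefore
\[
R_1^2\le\theta^{-K}R^2+\frac{4\lam M^2}{\mu}\le\frac{5\lam M^2}{\mu}<R^2 .
\]
As $\Lambda=1/\mu$ in this case, the first two claims hold.

For $K<j\le j_0$ we have $w_j=0$. Proposition~\ref{prop:key} and the inequality $t_j\ge-m_j$ then give
\[
-m_{j+1}\le(1-\rho)(-m_j)+2\lam\rho^2M^2\qquad\forall\rho\in[0,1].
\]
We claim that $-m_{K+i}\le8\lam M^2/(i+3)$ for $1\le i\le J+1$. The case $i=1$ is \eqref{eq:mj}. The induction step follows by taking $\rho=2/(i+3)$, since $(i+2)/(i+3)^2\le1/(i+4)$. The case $i=J+1$ gives $m_{j_0+1}\ge-8\eps$.
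\end{proof}

We turn to the damped phase. Write $z_k:=x_{j_0+k}$ and $\Phi_k:=\Psi_{j_0+k}$. Put $u_0:=x^*$ and $U_0:=0$, and for $1\le k\le\bar k$ define
\begin{align}
u_k&:=(1-\rho_k)u_{k-1}+\rho_kz_k,\qquad \delta_k:=\|z_k-u_{k-1}\|,\notag\\
U_k&:=(1-\rho_k)U_{k-1}+\rho_k\phi(z_k)-\frac\mu2\rho_k(1-\rho_k)\delta_k^2,\label{eq:U}\\
P_k&:=(1-\rho_k)U_{k-1}+\rho_k[f(u_{k-1})+h(z_k)]+\lam b_{k-1}^2\Phi_k(u_{k-1}).\label{eq:P}
\end{align}
By \eqref{eq:sc1} and induction, $u_k\in\dom h$ and $\phi(u_k)\le U_k$. The next lemma controls the potential $P_k$.

\begin{lemma}\label{lem:pot}
The following hold:
\begin{itemize}
\item[a)] $P_1\le A+34\gamma\eps$;
\item[b)] $P_{k+1}\le P_k+(1+5\gamma)\nu^2M^2/2$ for $1\le k<\bar k$;
\item[c)] $U_{\bar k}\le P_{\bar k}+\nu^2M^2/2$;
\item[d)] $\Omega^2\phi(\bar x)\le U_{\bar k}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By \eqref{eq:facts}, we have $\nu^2\le12\eps^2/(M^4\Lambda)$ and $\nu^2M^2\le12\gamma^6\eps$. The first of these bounds, \eqref{eq:nu} and Lemma~\ref{lem:start} yield
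\[
\frac{b_0^2R_1^2}{2}\le A+\frac{\nu^2R_1^2}{2\gamma^2\lam^2}\le A+\frac{30\eps^2}{\gamma^2\lam M^2}\le A+30\gamma\eps\le2\eps .
\]
Let $Q:=\lam b_0^2\Phi_1(x^*)$. By Lemmas~\ref{lem:Psi}, \ref{lem:start} and~\ref{lem:par}(a),
\[
\frac{b_0^2\delta_1^2}{2}\le Q\le\frac{b_0^2R_1^2}{2}+8\lam b_0^2\eps\le A+31\gamma\eps\le2\eps .
\]
Comparing $z_1$ with $x^*$ in \eqref{eq:agg} gives $h(z_1)-h(x^*)\le M\delta_1+R_1^2/(2\lam)$. Since $f(x^*)=-h(x^*)$, $\rho_1=\nu b_0$ and $\nu\le\gamma\lam b_0$, we get
\[
P_1=Q+\nu b_0[h(z_1)-h(x^*)]\le Q+\nu M\sqrt{2Q}+\gamma\frac{b_0^2R_1^2}{2}\le Q+7\gamma^3\eps+2\gamma\eps .
\]
This proves a).

b) Fix $k\le\bar k$ and write $\rho=\rho_k$, $w=w_{j_0+k}$, $t=t_{j_0+k}$, $\delta=\delta_k$ and $b=b_{k-1}$. Put
\[
B:=(1-\rho)b_k=b+\nu\mu',\qquad F:=f(u_{k-1})-f(z_k),\qquad Z:=\Phi_k(u_{k-1})-\frac{\theta\delta^2}{2\lam}.
\]
Then $|F|\le M\delta$, and $Z\ge0$ by Lemma~\ref{lem:Psi}. From \eqref{eq:U} and \eqref{eq:P},
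\begin{equation}\label{eq:Pk}
P_k=U_k+\nu bF+\lam b^2Z+\big[\theta b^2+\mu\nu b(1-\rho)\big]\frac{\delta^2}{2}.
\end{equation}
Now suppose that $k<\bar k$, so that $\lam b_k^2<\gamma$. Since $w+\rho\le1$, Proposition~\ref{prop:key} applies with $j=j_0+k$ and $u=u_k$. We multiply \eqref{eq:key} by $\lam b_k^2$ and insert it into the definition of $P_{k+1}$, using
\[
\lam b_k^2w=\nu b_k=\rho_{k+1},\qquad\phi(u_k)\le U_k,\qquad b_k\|u_k-z_k\|=B\delta,
\]
and $\lam b_k(w+2\rho)=\nu(1+2\lam bb_k)\le(1+2\gamma)\nu$. The result is
\begin{equation}\label{eq:Pk1}
P_{k+1}\le U_k+\nu b_k[f(u_k)-f(z_k)]+\lam b_k^2\big[(1-w)\Phi_k(u_k)-\rho t\big]+\frac{wB^2\delta^2}{2}+\frac{(1+2\gamma)^2\nu^2M^2}{2}.
\end{equation}
The convexity of $f$, and \eqref{eq:sc1} applied to the $(\theta/\lam)$-convex function $\Phi_k$, give
\[
f(u_k)-f(z_k)\le(1-\rho)F,\qquad\Phi_k(u_k)\le(1-\rho)Z+(1-\rho)^2\frac{\theta\delta^2}{2\lam}+\rho t .
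\]
Substitute these bounds into \eqref{eq:Pk1}, discard the nonpositive term $-\lam b_k^2w\rho t$, and subtract \eqref{eq:Pk}. Since $\nu(B-b)F\le\nu^2\mu M\delta$, we obtain
\begin{equation}\label{eq:diff}
P_{k+1}-P_k\le\kappa_1Z+\kappa_2\frac{\delta^2}{2}+\nu^2\mu M\delta+\frac{(1+2\gamma)^2\nu^2M^2}{2},
\end{equation}
where
\[
\kappa_1:=\lam(1-w)b_kB-\lam b^2,\qquad\kappa_2:=(\theta-w\lam\mu)B^2-\theta b^2-\mu\nu b(1-\rho).
\]
To estimate these coefficients, note that $\lam wb_k=\nu$, $b_k-B=\nu bb_k$ and $B^2-b^2=\nu\mu'(B+b)$. Hence
\begin{align*}
\kappa_1&=\lam\nu bb_kB+\lam\nu\mu'(B+b)-\nu B\le\nu B(\lam b_k^2+2\lam\mu-1)\le0,\\
\kappa_2&=\nu(B+b)\big[\theta\mu'-(1-\rho)\mu\big]\le\nu(B+b)\mu(-\gamma+\gamma^2+\gamma^3)\le-\gamma\mu\nu b .
\end{align*}
Maximizing over $\delta$ and using $\nu\le\gamma\lam b$, we get
\[
\kappa_2\frac{\delta^2}{2}+\nu^2\mu M\delta\le\mu\nu\Big(\nu M\delta-\frac{\gamma b\delta^2}{2}\Big)\le\frac{\mu\nu}{\gamma b}\cdot\frac{\nu^2M^2}{2}\le\gamma^3\,\frac{\nu^2M^2}{2}.
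\]
Statement b) now follows from \eqref{eq:diff}, because $(1+2\gamma)^2+\gamma^3\le1+5\gamma$.

c) Identity \eqref{eq:Pk} with $k=\bar k$ gives $P_{\bar k}-U_{\bar k}\ge-\nu bM\delta+b^2\delta^2/2\ge-\nu^2M^2/2$.

d) The function $\chi:=\phi-\mu\|\cdot-x^*\|^2/2$ is convex, and it is nonnegative by \eqref{eq:sc2}. By \eqref{eq:id} and \eqref{eq:U}, the numbers $V_k:=U_k-\mu\|u_k-x^*\|^2/2$ satisfy $V_0=0$ and $V_k=(1-\rho_k)V_{k-1}+\rho_k\chi(z_k)$. Therefore
\[
V_{\bar k}=\sum_{k=1}^{\bar k}\omega_k\chi(z_k)\ge\Omega\chi(\bar x)\ge\Omega^2\chi(\bar x).
\]
Since $u_{\bar k}-x^*=\Omega(\bar x-x^*)$, adding $\mu\|u_{\bar k}-x^*\|^2/2$ to both ends proves d).
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:par}, the method is well defined and performs
\[
j_0+\bar k\le\Big(19\gamma^3+\frac1{1-\gamma}\Big)\cN\le(1+2\gamma)\cN
\]
iterations, which is a). Lemma~\ref{lem:pot}(a)--(c), Lemma~\ref{lem:par}(c) and the identity in \eqref{eq:facts} give
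\[
U_{\bar k}\le P_1+\bar k(1+5\gamma)\frac{\nu^2M^2}{2}\le A+34\gamma\eps+\frac{1+5\gamma}{1-\gamma}(\eps-A)\le(1+41\gamma)\eps .
\]
Lemmas~\ref{lem:pot}(d) and~\ref{lem:par}(d) then yield $\phi(\bar x)\le(1+41\gamma)\eps/(1-26\gamma)$. For $\gamma\le1/100$, this is at most $(1+100\gamma)\eps$, which is b).\qed

\section{Optimal complexity results}\label{sec:opt}

We first state a lower bound, and then combine it with the two upper bounds.

\subsection{A lower complexity bound}

As in \cite{LM21}, let $\cI^u_\mu(M,R)$ consist of the instances in $\cI_\mu(M,R)$ with $h=\mu\|\cdot\|^2/2$. Both classes contain instances of every dimension. A \emph{deterministic method} chooses each query point, and finally its output, as an arbitrary function of $(x_0,h,M,\mu,R)$ and of the previous oracle answers. No linear span condition is imposed, and the output need not be a query point. The following result is proved in Appendix~\ref{app:lower}.

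\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $n\ge2N$ be integers. For every deterministic method that makes at most $N-1$ oracle calls, there is an instance in $\cI^u_\mu(M,R)$ on $\R^n$ for which its output $x$ satisfies
\[
\phi(x)-\phi^*\ge e^{-5/\sqrt N}E(N).
\]
\end{theorem}

Two remarks may be helpful. First, the hard instances of \cite{Nesterov,LM21} are built on a maximum of $N$ orthogonal linear forms. In ours, each form also has small positive components along all earlier directions. This is what raises the constant from $1/2$ to $\pi^2/8$. Second, for $\mu>0$ our instance has $x_0=0$ and $\mu\|x^*\|\le MN^{-1/4}$. On the ball of radius $MN^{-1/4}/\mu$ about the origin, the subgradients of the whole objective $\phi$ have norm at most $(1+N^{-1/4})M$. So the constant $\pi^2/8$ is also sharp for $\mu$-convex Lipschitz objectives on a convex set.

\subsection{Optimality of the two methods}

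For an instance class $\cI$, let $\mathrm{Comp}(\cI,\eps)$ be the least integer $q$ such that some deterministic method returns an $\eps$-solution of every instance in $\cI$ with at most $q$ oracle calls.

\begin{corollary}\label{cor:opt}
If $\cI^u_\mu(M,R)\subset\cI\subset\cI_\mu(M,R)$ and $\eps>0$, then
\[
\cN(\eps)-18\sqrt{\cN(\eps)}\ \le\ \mathrm{Comp}(\cI,\eps)\ <\ \cN(\eps).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:N}(a) and Theorem~\ref{thm:tcs} with $N=\lceil\cN(\eps)\rceil$. For the lower bound we may assume that $\sqrt{\cN(\eps)}>18$. Put $N:=\max\{25,\mathrm{Comp}(\cI,\eps)+1\}$ and $s:=e^{5/\sqrt N}$. Theorem~\ref{thm:lower} gives $E(N)\le s\eps$. By Lemma~\ref{lem:N}(a) and (d), it follows that $N\ge\cN(s\eps)\ge\cN(\eps)/s^2$. Since $e^t\le1+1.8t$ on $[0,1]$, we get
\[
\sqrt{\cN(\eps)}\le s\sqrt N\le\sqrt N+9 .
\]
In particular $N>25$, and so $\mathrm{Comp}(\cI,\eps)=N-1\ge(\sqrt{\cN(\eps)}-9)^2-1$.
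\end{proof}

DPB makes as many oracle calls as iterations, and \eqref{eq:range} implies that $\cN(\eps)\ge1/(6\gamma^6)$. Corollaries~\ref{cor:main} and~\ref{cor:opt} therefore show that, for every $\lam$ in \eqref{eq:range}, its worst-case complexity is within a factor $1+\cO(\gamma)$ of that of the best deterministic method.

\section{Concluding remarks}\label{sec:concl}

We have determined the deterministic oracle complexity of the class $\cI_\mu(M,R)$ up to an additive term of the order of its square root, for every $\mu\ge0$. We have also shown that fixing the prox stepsize of a bundle method well inside a wide interval costs nothing to leading order, provided that the moves of the prox-center are damped.

Several questions remain. First, we do not know whether a bundle method can attain the sharp constant when $\lam$ is of order $1/\mu$ or larger, or when only $w_j\in\{0,1\}$ is allowed. Second, it would be useful to select the damping factors without knowing $(M,\mu,R)$; the methods of \cite{JTZ,LinZhang} achieve such adaptivity at the level of orders. Third, for $\mu>0$ the true size of the second-order term in Corollary~\ref{cor:opt} is open. Fourth, our lower bound does not address randomized methods.

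\appendix

\section{Proof of Theorem~\ref{thm:tcs}}\label{app:tcs}

The auxiliary symbols of this appendix are local to it. We have $S_0>\dots>S_N=0$, $C_j^2+\mu S_j^2=1$, $C_j>0$ for $j\ge1$, and $C_0/S_0=b$. Put $u_0:=x^*$, and for $1\le j\le N$ define
\[
\rho_j:=1-\frac{S_j}{S_{j-1}},\qquad\nu_j:=\frac{S_{j-1}-S_j}{C_j},\qquad u_j:=(1-\rho_j)u_{j-1}+\rho_jx_j,\qquad s_j:=x_j-u_{j-1}.
\]
Then $\rho_j\in(0,1]$ and $u_N=x_N$. Since $\cos(\sqrt\mu\,t)$ is nonincreasing on $[0,T(b)]$,
\begin{equation}\label{eq:nuj}
\nu_j=\frac1{C_j}\int_{\tau_j}^{\tau_{j-1}}\cos(\sqrt\mu\,t)\,dt\le\frac{T(b)}{N}.
\end{equation}
For $0\le j<N$, let $r_j:=(C_j/S_j)(y_j-u_j)$. Because $y_j-u_j=(1-\rho_j)s_j-\beta_jf'(x_j)$, we have
\[
r_j=\frac{C_j}{S_{j-1}}\,s_j-\nu_jf'(x_j)
\]
for $1\le j<N$, and we define $r_N$ by the same formula. As $C_j\nu_j/S_{j-1}=\rho_j$, it follows that
\begin{equation}\label{eq:A1}
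\frac{\|r_j\|^2}{2}\le\frac{C_j^2}{2S_{j-1}^2}\|s_j\|^2-\rho_j\inner{f'(x_j)}{s_j}+\frac{\nu_j^2M^2}{2},\qquad1\le j\le N.
\end{equation}
By \eqref{eq:tcs}, the vector $v_j:=(y_{j-1}-x_j)/\alpha_j$ belongs to $\partial h(x_j)$. We have $r_{j-1}=(C_{j-1}/S_{j-1})(s_j+\alpha_jv_j)$ and $\alpha_jC_{j-1}^2/S_{j-1}^2=\rho_j$, and so
\begin{equation}\label{eq:A2}
\frac{\|r_{j-1}\|^2}{2}\ge\frac{C_{j-1}^2}{2S_{j-1}^2}\|s_j\|^2+\rho_j\inner{v_j}{s_j}.
\end{equation}
If $b=0$ and $j=1$, then $v_1=0$ and both sides of \eqref{eq:A2} vanish, so the inequality still holds.

Next, \eqref{eq:sc1}, and then \eqref{eq:sc2} with the subgradient $f'(x_j)+v_j\in\partial\phi(x_j)$, give
\begin{align}
\phi(u_j)-\phi(u_{j-1})&\le\rho_j[\phi(x_j)-\phi(u_{j-1})]-\frac\mu2\rho_j(1-\rho_j)\|s_j\|^2\notag\\
&\le\rho_j\inner{f'(x_j)+v_j}{s_j}-\frac\mu2\rho_j(2-\rho_j)\|s_j\|^2.\label{eq:A3}
\end{align}
Finally,
\[
\frac{C_j^2-C_{j-1}^2}{S_{j-1}^2}=\mu\Big(1-\frac{S_j^2}{S_{j-1}^2}\Big)=\mu\rho_j(2-\rho_j).
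\]
Hence all terms containing $s_j$ cancel when \eqref{eq:A1}--\eqref{eq:A3} are combined, which leaves
\[
\phi(u_j)+\frac{\|r_j\|^2}{2}\le\phi(u_{j-1})+\frac{\|r_{j-1}\|^2}{2}+\frac{\nu_j^2M^2}{2}.
\]
The theorem follows by summing over $j=1,\dots,N$ and using \eqref{eq:nuj} and $\|r_0\|\le bR$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct a normalized instance. Fix $\Theta\in(0,\pi/2)$, put $\zeta:=\Theta/N$ and $L:=\zeta\tan\Theta$, and define on $[0,N]$ the decreasing functions
\[
p(t):=\frac{\zeta\sin\Theta}{\cos(\Theta-\zeta t)},\qquad q(t):=\zeta\tan(\Theta-\zeta t).
\]
Direct computation shows that $p>0$ and
\begin{equation}\label{eq:pq}
p'=-pq,\qquad0\le q\le p\le p(0)=L,\qquad\int_0^Np^2=L\sin^2\Theta,\qquad\int_0^Nq^2=L-\frac{\Theta^2}{N}.
\end{equation}
For $1\le i\le N$, let
\[
p_i:=\Big(\int_{i-1}^ip^2\Big)^{1/2},\qquad q_i:=\frac{p(i-1)-p(i)}{p_i},\qquad D_i:=\frac{p(i-1)}{p_i}.
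\]
Given orthonormal vectors $e_1,\dots,e_N\in\R^n$, put
\[
\mathbf p:=\sum_{i=1}^Np_ie_i,\qquad\mathbf q:=\sum_{i=1}^Nq_ie_i,\qquad g_i:=D_ie_i+\sum_{l<i}q_le_l,
\]
and
\begin{equation}\label{eq:H}
H(y):=\max\big\{\inner{g_1}{y},\dots,\inner{g_N}{y},\ \inner{\mathbf q}{y}-p(N)\big\}.
\end{equation}

\begin{lemma}\label{lem:hard}
Let $\psi:=H+\|\cdot\|^2/2$. Then:
\begin{itemize}
\item[a)] the vectors $g_1,\dots,g_N$ and $\mathbf q$ have norm at most $e^{3L/2}$;
\item[b)] the minimizer of $\psi$ is $-\mathbf p$, and $\|\mathbf p\|^2=L\sin^2\Theta$;
\item[c)] if $y\perp e_N$, then $\psi(y)-\min\psi\ge\|\mathbf p\|^2\cot^2\Theta/2+\Theta^2/(2N)$;
\item[d)] if $y\perp e_i,\dots,e_N$, then the maximum in \eqref{eq:H} is attained by one of the first $i$ pieces.
\end{itemize}
\end{lemma}

\begin{proof}
Since $p_iq_i=\int_{i-1}^ipq$, the Cauchy--Schwarz inequality gives $q_i^2\le\int_{i-1}^iq^2$. By \eqref{eq:pq}, it follows that
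\begin{equation}\label{eq:q}
0\le q_i\le p_i,\qquad\|\mathbf q\|^2\le L-\Theta^2/N .
\end{equation}

a) We have $p_i\ge p(i)$, so $D_i\le p(i-1)/p(i)=\exp(\int_{i-1}^iq)\le e^L$. Hence all the squared norms are at most $e^{2L}+L\le e^{3L}$.

b) The value of $\|\mathbf p\|^2$ is given by \eqref{eq:pq}. Telescoping sums show that
\begin{equation}\label{eq:tel}
\inner{g_i}{\mathbf p}=L\quad(1\le i\le N),\qquad\inner{\mathbf q}{\mathbf p}=L-p(N).
\end{equation}
Thus every piece in \eqref{eq:H} equals $-L$ at $-\mathbf p$. It therefore suffices to show that $\mathbf p$ is a convex combination of $g_1,\dots,g_N,\mathbf q$. Note that $D_i-q_i=p(i)/p_i>0$, and define
\[
W_0:=1,\qquad\eta_i:=\frac{p_i-q_iW_{i-1}}{D_i-q_i},\qquad W_i:=W_{i-1}-\eta_i .
\]
By \eqref{eq:q} and induction, $\eta_i\ge0$ and $W_i\le1$. The definitions give $D_i\eta_i+q_iW_i=p_i$ and $W_i=W_N+\sum_{l>i}\eta_l$. Comparing coordinates, we obtain
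\[
\mathbf p=\sum_{i=1}^N\eta_ig_i+W_N\mathbf q,\qquad\sum_{i=1}^N\eta_i+W_N=1 .
\]
Taking the inner product with $\mathbf p$ and using \eqref{eq:tel} gives $L\sin^2\Theta=L-W_Np(N)$. Hence $W_N\ge0$, as required.

c) By the proof of b), $\min\psi=-L+(L/2)\sin^2\Theta$. If $y\perp e_N$, then $\inner{g_N}{y}=\inner{\mathbf q}{y}$, and so $\psi(y)\ge\inner{\mathbf q}{y}+\|y\|^2/2\ge-\|\mathbf q\|^2/2$. Together with \eqref{eq:q}, this gives
\[
\psi(y)-\min\psi\ge\frac{L\cos^2\Theta}{2}+\frac{\Theta^2}{2N}.
\]
The claim follows because $L\cos^2\Theta=\|\mathbf p\|^2\cot^2\Theta$.

d) For such $y$ and every $l\ge i$, we have $\inner{g_l}{y}=\inner{g_i}{y}=\inner{\mathbf q}{y}$. Moreover, $p(N)>0$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
Suppose first that $\mu>0$. Put $G:=Me^{-3/(2\sqrt N)}$, and let $\Theta_1\in(0,\pi/2)$ solve $\Theta_1\tan\Theta_1=\sqrt N$. The function
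\[
r(\Theta):=\frac G\mu\Big(\frac{\Theta\tan\Theta}{N}\Big)^{1/2}\sin\Theta
\]
is continuous and increasing, and it tends to zero as $\Theta\downarrow0$. Let $\Theta$ be the largest number in $(0,\Theta_1]$ with $r(\Theta)\le R$. Consider the instance
\[
x_0=0,\qquad h=\frac\mu2\|\cdot\|^2,\qquad f(x)=\frac{G^2}{\mu}H\Big(\frac{\mu x}{G}\Big),
\]
whose oracle returns the gradient of the first active piece. Then $\phi(x)=(G^2/\mu)\psi(\mu x/G)$. Since $L\le1/\sqrt N$, Lemma~\ref{lem:hard}(a) gives $\|f'\|\le M$. Lemma~\ref{lem:hard}(b) gives $\|x_0-x^*\|=r(\Theta)\le R$. So the instance lies in $\cI^u_\mu(M,R)$ for every orthonormal family $e_1,\dots,e_N$.

We select this family by the resisting oracle argument of \cite{NY}. We may assume that the method makes exactly $N-1$ queries $z_1,\dots,z_{N-1}$, and we call its output $z_N$. When $z_i$ is announced, choose a unit vector $e_i$ orthogonal to $z_1,\dots,z_i$ and $e_1,\dots,e_{i-1}$. This is possible because $n\ge2N$. All later vectors $e_l$ will be orthogonal to $z_i$ as well. By Lemma~\ref{lem:hard}(d), the oracle answer at $z_i$ is thus determined by $e_1,\dots,e_i$, and it can be given before the later vectors are chosen. Running the method on the final instance therefore reproduces $z_1,\dots,z_N$.

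Let $b:=\sqrt\mu\cot\Theta$, so that $T(b)=\Theta/\sqrt\mu$. Since $z_N\perp e_N$, Lemma~\ref{lem:hard}(c) yields
\begin{equation}\label{eq:gap}
\phi(z_N)-\phi^*\ge\frac{b^2r(\Theta)^2}{2}+\frac{G^2T(b)^2}{2N}.
\end{equation}
If $r(\Theta)=R$, the right-hand side is at least $(G/M)^2E(N)=e^{-3/\sqrt N}E(N)$. Otherwise $\Theta=\Theta_1$. In that case $\pi/2-\Theta\le\cot\Theta=\Theta/\sqrt N$, and hence $\Theta\ge(\pi/2)e^{-1/\sqrt N}$. By \eqref{eq:gap} and Lemma~\ref{lem:N}(b),
\[
\phi(z_N)-\phi^*\ge\frac{G^2\Theta^2}{2\mu N}\ge e^{-5/\sqrt N}\,\frac{\pi^2M^2}{8\mu N}\ge e^{-5/\sqrt N}E(N).
\]

The case $\mu=0$ is known \cite{DT}, and we recall the argument. Take $x_0=0$, $h=0$ and
\[
f(x)=M\max\big\{\inner{e_1}{x},\dots,\inner{e_N}{x},-R/\sqrt N\big\},
\]
with the same oracle rule and the same choice of $e_1,\dots,e_N$. The minimum value $-MR/\sqrt N$ is attained at $-(R/\sqrt N)\sum_ie_i$, a point of norm $R$. Since $z_N\perp e_N$, we have $f(z_N)\ge0$. The error is therefore at least $MR/\sqrt N=E(N)$.\qed

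\end{document}
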